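\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\pO}{\partial\Omega}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Residual minimization without a convexity constraint]{Does residual minimization for the Monge--Amp\`ere equation need a convexity constraint?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least-squares methods for $\det D^2u=f$ usually enforce convexity, because the equation loses ellipticity where the Hessian is indefinite. We study the residual functional with no such constraint. The domain is smooth and uniformly convex, the data are smooth, $f>0$, and the trial functions are all $C^2$ functions that satisfy the Dirichlet condition exactly. In the plane, the uniform distance from any trial function to the nearer of the convex and concave solutions is at most a constant times its $L^2$ residual. These two solutions are also the only critical points below an explicit loss level, which is optimal on the disk. In higher dimensions the error estimate holds, with the $L^n$ residual, for homogeneous boundary data, and for general data in a fixed uniform neighborhood of the convex solution. In every dimension, a critical point is the convex solution as soon as its tangential Hessian is positive definite at one boundary point. Exact boundary values are essential: with an $L^2$ or $L^\infty$ boundary penalty, the planar problem always has minimizing sequences whose limit is neither solution.
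\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded convex domain. A direct way to approximate the Dirichlet problem
\begin{equation}\label{eq:MA}
\det D^2u=f\quad\text{in }\Omega,\qquad u=\varphi\quad\text{on }\pO,
\end{equation}
is to minimize
\[
J(u):=\frac12\int_\Omega\cR(u)^2\,dx,\qquad \cR(u):=\det D^2u-f,
\]
over trial functions such as neural networks or splines. The intended solution is convex, and both the ellipticity of the equation and its stability theory depend on convexity. This is why convexity is normally built into the trial family or the discretization.

Esteve-Yag\"ue, Tsai and Osher~\cite{ETO} ask when critical points and minimizing sequences of a residual functional lead to the intended solution. For \eqref{eq:MA} on a square, they prove that uniformly convex critical points of class $C^3$ have zero residual. Their result does not cover nonconvex critical points or minimizing sequences. We treat both, in the full class
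\[
\cA:=\{u\in C^2(\oO):u=\varphi\text{ on }\pO\}.
\]
Three questions guide the paper.

\medskip\par\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Q1:} \emph{Which functions in $\cA$ are critical points of $J$?}

\noindent\textbf{Q2:} \emph{Must a function in $\cA$ with small residual be close to a solution?}

\noindent\textbf{Q3:} \emph{Can the boundary condition be replaced by a penalty?}
\par\noindent\rule{\textwidth}{0.4pt}\par\medskip

Most of the results assume that
\begin{equation}\tag{S}\label{S}
\begin{gathered}
\pO\text{ is $C^\infty$ with positive principal curvatures},\\
\varphi,f\in C^\infty(\oO),\qquad f>0\text{ on }\oO.
\end{gathered}
\end{equation}
Then \eqref{eq:MA} has a unique convex solution $u^*\in C^\infty(\oO)$ by~\cite{CNS}. We write $u^\circ$ for the concave function in $\cA$ with $\det(-D^2u^\circ)=f$. In even dimensions it also solves \eqref{eq:MA}.

\subsection*{Two motivating examples}
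Take the unit disk with $f=1$ and $\varphi=0$. The loss vanishes at $\pm\frac12(|x|^2-1)$. As observed in~\cite{ETO}, the zero function is a third critical point, with $J(0)=\pi/2$. An answer to Q1 must therefore allow for spurious critical points. It will turn out that none has loss below $\pi/2$.

For the same data, consider
\[
u_h(x)=h\Bigl(\tfrac12a(x_2/h)\,x_1^2+b(x_2/h)\Bigr).
\]
Section~\ref{sec:penalty} constructs periodic profiles $a$ and $b$ for which the loss is as small as we wish when $h\to0$. Yet $u_h\to0$ uniformly, and its boundary values are wrong only by $O(h)$. A small residual thus says nothing locally about the shape of a trial function. A positive answer to Q2 has to use the exact boundary condition.

\subsection*{Relation to existing work and contributions}
Convexity is enforced in the least-squares methods of~\cite{CGS,BSTZ,PS} and in the neural methods of~\cite{NV,VLN}. The last of these derives error certificates from residual bounds for convex networks. Gallistl and Tran~\cite{GT} give a uniform error bound for possibly nonconvex approximations, expressed through the convex envelope and its contact set. Here we show that the determinant residual itself controls both objects.

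For exact solutions in the plane, Rellich~\cite{Rellich} proved that there are at most two classical solutions. By work of \v{S}ver\'ak and of Lewicka, Mahadevan and Pakzad~\cite{Sverak,LMP}, $H^2$ solutions with $f\ge c>0$ are locally convex or concave. Very weak solutions, in contrast, are flexible~\cite{LP}. Our main theorem is a stable form of Rellich's theorem, with no bound on any derivative of the approximate solution.

The contributions are as follows.
\begin{itemize}
\item Under \eqref{S} with $n=2$, every $u\in\cA$ satisfies
\[
\min\bigl\{\|u-u^*\|_{L^\infty},\|u-u^\circ\|_{L^\infty}\bigr\}\le C\sqrt{J(u)},
\]
where $C$ depends only on the data (Theorem~\ref{thm:plane}).

\item Under \eqref{S} with $n=2$, the only critical points in $\cA$ with $J<(\int_\Omega f)^2/(2|\Omega|)$ are $u^*$ and $u^\circ$ (Corollary~\ref{cor:critical}). In every dimension, a critical point whose tangential Hessian is positive definite at one boundary point equals $u^*$ (Theorem~\ref{thm:critical}).

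\item On any bounded convex domain, the error of a nonconvex $C^{1,1}$ function is bounded by its residual, its boundary error and a boundary term measuring tangential nonconvexity (Theorem~\ref{thm:general}). Under \eqref{S} and for $u\in\cA$, the last term can be dropped in a fixed $L^\infty$ neighborhood of $u^*$ (Theorem~\ref{thm:local}). It can be dropped globally if $\varphi=0$, up to the choice of sign in even dimensions (Theorem~\ref{thm:zero}).

\item Under \eqref{S} with $n=2$, an $L^2$ or $L^\infty$ boundary penalty admits minimizing sequences that converge to neither solution (Proposition~\ref{prop:penalty}).
\end{itemize}

Several ideas in the proofs are borrowed. Counting critical points of height functions is the method of Chern and Lashof~\cite{CL}, and we organize the count with Robinson's normal map~\cite{Robinson}. Proposition~\ref{prop:selection} is a quantitative relative of Aumann's topological characterization of convex sets~\cite{Aumann}. It was suggested by Viterbo's inverse reduction inequality~\cite{Viterbo}. Growing caps until they meet the boundary is a classical device for locally convex surfaces~\cite{vH}.

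\section{Convex functions and convex envelopes}\label{sec:prelim}

Let $d=\operatorname{diam}\Omega$ and $d_n=d\,\omega_n^{-1/n}$, where $\omega_n$ is the volume of the unit ball, and let $\rho(x)=\dist(x,\pO)$. At a smooth boundary point, $\nu$ is the outer normal, $\II\ge0$ is the second fundamental form, and $D^2_\tau u$ is the restriction of $D^2u$ to the tangent space. In the plane we write $u_{\tau\tau}$ for $D^2_\tau u$.

Set $t^-=\max(-t,0)$ and $t^{1/n}=\operatorname{sign}(t)|t|^{1/n}$. For $f\ge0$ we measure the residual by
\[
\cE(u):=\bigl\|(\det D^2u)^{1/n}-f^{1/n}\bigr\|_{L^n(\Omega)}.
\]
Elementary pointwise inequalities give
\begin{equation}\label{eq:E}
\begin{gathered}
\int_\Omega(\det D^2u)^-\le\cE(u)^n\le2^{n-1}\|\cR(u)\|_{L^1},\\
\cE(u)\le2(\inf f)^{\frac1n-1}\|\cR(u)\|_{L^n}.
\end{gathered}
\end{equation}
In particular, $J\to0$ implies $\cE\to0$ in every dimension.

We use the following facts about the Monge--Amp\`ere measure $\mu_w$ of a convex function; see~\cite{Figalli}. It is superadditive, it is weakly continuous under locally uniform convergence, and it obeys the comparison principle. Its absolutely continuous part has density $\det D^2w$. On an open convex set $O\subset\Omega$, every finite measure equals $\mu_w$ for a unique convex $w\in C(\overline O)$ vanishing on $\partial O$. This function satisfies
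\begin{equation}\label{eq:alex}
|w|\le d_n\,\mu_w(O)^{1/n},\qquad |w(x)|^n\le C\dist(x,\partial O)\,\mu_w(O).
\end{equation}
If $n=2$ and $\mu_w=f\,dx$ with $f$ as in \eqref{S}, then $w$ is smooth in $O$, $D^2w>0$, and
\begin{equation}\label{eq:area}
|O|\le C\sup_O|w|.
\end{equation}

The next estimate is known; compare \cite[Remark~2.8]{GT}.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $O\subset\Omega$ be open and convex. Let $v,w\in C(\overline O)$ be convex, with $\mu_v\ge g_1\,dx$ and $\mu_w\le g_2\,dx$, where $0\le g_1,g_2\in L^1(O)$. Then
\[
\sup_O(v-w)\le\sup_{\partial O}(v-w)+d_n\|g_1^{1/n}-g_2^{1/n}\|_{L^n(O)}.
\]
\end{lemma}

\begin{proof}
Let $z$ be convex, vanish on $\partial O$, and have $\mu_z=|g_1^{1/n}-g_2^{1/n}|^n\,dx$. Minkowski's determinant inequality gives $\mu_{v+z}\ge g_2\,dx$. Compare $v+z$ with $w$ and bound $z$ by \eqref{eq:alex}.
\end{proof}

For $u\in C^{1,1}(\oO)$ and $p\in\R^n$, define
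\[
u_p(x):=u(x)-p\cdot x,\qquad e(p,x):=u_p(x)-\min_{\oO}u_p.
\]
Note that $|e(p,x)-e(q,x)|\le d|p-q|$. The convex envelope $\Gamma$ of $u$ satisfies $u-\Gamma=\inf_pe(p,\cdot)$. Its contact set is $\cC=\{x\in\Omega:u(x)=\Gamma(x)\}$. For almost every $p$, the function $u_p$ has a unique minimizer, which is then the only point where $p$ is a subgradient of $\Gamma$. The area formula therefore gives
\begin{equation}\label{eq:muGamma}
\mu_\Gamma=\mathbf 1_{\cC}\det D^2u\,dx.
\end{equation}
Under \eqref{S}, $\Gamma$ is continuous on $\oO$ and equals $u$ on $\pO$. Lemma~\ref{lem:comparison}, applied to the envelopes of $u$ and $-u$, yields the classical barriers
\begin{equation}\label{eq:barriers}
u^*-d_n\cE(u)\le u\le u^\circ+d_n\cE(u),\qquad u\in\cA.
\end{equation}
Question Q2 concerns the region between these barriers.

\section{Critical points}\label{sec:critical}

Write $r=\cR(u)$ and $A=\operatorname{cof}D^2u$. A function $u\in\cA$ is a critical point of $J$ if
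\begin{equation}\label{eq:crit}
\int_\Omega r\,A:D^2v\,dx=0\qquad\text{for all }v\in C^2(\oO)\text{ with }v|_{\pO}=0.
\end{equation}
The matrix $A$ is continuous and divergence free in distributions. It may be indefinite, so we cannot solve the linearized Dirichlet problem as in~\cite{ETO}. We use instead variations that are constant wherever $u$ is not uniformly convex.

\begin{theorem}[Convexity at one boundary point suffices]\label{thm:critical}
Let $\Omega$ be a polytope or have smooth boundary, and let $f\in C(\oO)$ be positive. Let $u\in\cA$ be a critical point of $J$. If $D^2_\tau u(y_0)>0$ at one smooth point $y_0\in\pO$, then $D^2u>0$ on $\oO$ and $\cR(u)=0$.
\end{theorem}

\begin{proof}
\emph{The boundary.} Let $\chi$ be a smooth function supported near a smooth boundary point. Let $\zeta\in C_c^\infty([0,1))$ satisfy $\zeta(0)=0$ and $\zeta'(0)=1$. For $v=h\chi\,\zeta(\rho/h)$ we have
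\[
D^2v=h^{-1}\chi\,\zeta''(\rho/h)\,\nabla\rho\otimes\nabla\rho+O(1)
\]
on a strip of width $h$. Letting $h\to0$ in \eqref{eq:crit} gives $\int_{\pO}\chi\,r\,A\nu\cdot\nu=0$. Since $A\nu\cdot\nu=\det D^2_\tau u$,
\[
r\det D^2_\tau u=0\qquad\text{at all smooth boundary points.}
\]
Let $E=\{y\in\pO:D^2u(y)>0\}$, a relatively open set. We have $r(y_0)=0$, so $\det D^2u(y_0)>0$ and $y_0\in E$ by Sylvester's criterion. Smooth points are dense, so $r=0$ on $\overline E$. On $\overline E$ the Hessian is therefore semidefinite with positive determinant, and $E$ is closed. Hence $E=\pO$, and $r=0$ on $\pO$.

\emph{Regularity of the residual.} Let $W=\{x\in\Omega:D^2u(x)>0\}$. Take a ball $B\Subset W$, a cutoff $\chi\in C_c^\infty(B)$ and a field $g\in C_c^\infty(B;\R^n)$. The coefficients $A$ are continuous and uniformly elliptic on $\overline B$, so $A:D^2w=\operatorname{div}g$ has a solution $w\in H^2(B)\cap H^1_0(B)$ \cite[Theorem~9.15]{GilTru}. As $A$ is divergence free, multiplication by $w$ gives $\|w\|_{H^1}\le C\|g\|_{L^2}$. By density, $\chi w$ can be used in \eqref{eq:crit}, and
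\[
\Bigl|\int\chi r\operatorname{div}g\Bigr|
=\Bigl|\int r\,(2A\nabla\chi\cdot\nabla w+w\,A:D^2\chi)\Bigr|\le C\|g\|_{L^2}.
\]
Thus $r\in H^1_{\rm loc}(W)$.

\emph{The interior.} Let $\lambda=\min f$. On $\partial W\cap\Omega$ the determinant vanishes, so $r\le-\lambda$ there. Let $\psi$ be smooth and nondecreasing, with $\psi(0)=0$ and with $\psi'$ compactly supported in $(-\lambda,0)\cup(0,\infty)$. Define
\[
v=\psi(r)\ \text{ in }W,\qquad v=\psi(-\lambda)\ \text{ in }\Omega\setminus W.
\]
This function vanishes near $\pO$ and is locally constant outside a compact subset of $W$, so it belongs to $H^1_0(\Omega)$. Its mollifications $v_h$ satisfy
\[
0=-\int r\,A:D^2v_h=\int_WA\nabla r\cdot\nabla v_h\longrightarrow\int_W\psi'(r)\,A\nabla r\cdot\nabla r.
\]
Since $A>0$ on $W$, we get $\nabla v=0$, and so $v=0$. Choosing $\psi(-\lambda)<0$ shows that $W=\Omega$. Since $\psi$ can be nonzero at any prescribed nonzero value, $r=0$.
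\end{proof}

On a polytope, $D^2_\tau u$ is determined by $\varphi$. If \eqref{eq:MA} has a convex solution in $C^2(\oO)$ and $f>0$ on $\oO$, that solution is therefore the only critical point in $\cA$. On curved planar domains we obtain the following classification.

\begin{corollary}[A loss gap for spurious critical points]\label{cor:critical}
Assume \eqref{S} and $n=2$. A critical point $u\in\cA$ other than $u^*$ and $u^\circ$ satisfies
\[
u_{\tau\tau}=0\ \text{ on }\pO,\qquad\int_\Omega\det D^2u\le0,\qquad J(u)\ge\frac1{2|\Omega|}\Bigl(\int_\Omega f\Bigr)^2.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:critical}, applied to $u$ and $-u$, gives $u_{\tau\tau}=0$. Parameterize $\pO$ by the angle of $\nu$, with unit tangent $\tau=\nu'$, and write $\nabla u=a\nu+b\tau$. The condition $u_{\tau\tau}=0$ becomes $a=-b'$. With $Q(b_1,b_2)=\int_0^{2\pi}(b_1b_2-b_1'b_2')$,
\[
2\int_\Omega\det D^2u=\oint\nabla u\wedge(\nabla u)'=Q(b,b).
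\]
The support function $h$ of $\Omega$ satisfies $Q(h,h)=2|\Omega|$ and $Q(b,h)=\int_{\pO}\partial_\tau u=0$. Choose $t$ so that $b-th$ has mean zero. Wirtinger's inequality gives $Q(b,b)+t^2Q(h,h)\le0$. Hence $\int\det D^2u\le0$ and $\int r\le-\int f$. The Cauchy--Schwarz inequality gives the bound on $J$.
\end{proof}

The zero function in the first motivating example attains this bound.

\section{An error estimate for nonconvex functions}\label{sec:general}

In this section $\Omega$ is any bounded convex domain and $u\in C^{1,1}(\oO)$.

\subsection{Counting constrained critical points}
We call $x\in\oO$ a \emph{KKT point} of $u_p$ if $\nabla u_p(x)\cdot(x'-x)\ge0$ for all $x'\in\oO$. Interior critical points and global minimizers are examples. Let $N(p)$ be the number of KKT points. With $\pi$ the nearest-point projection onto $\oO$, define
\[
G(z):=\nabla u(\pi z)+z-\pi z,\qquad z\in\R^n.
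\]
The projection maps $G^{-1}(p)$ bijectively onto the KKT points of $u_p$.

The map $G$ is Lipschitz and differs from the identity by a bounded map, so it has degree one. For almost every $p$, the set $G^{-1}(p)$ is finite, avoids $\pO$, and consists of points with nonzero Jacobian whose signs add up to the degree~\cite{FG}. Let $m(p)$ and $m_\partial(p)$ count the preimages with negative Jacobian in $\Omega$ and in $\R^n\setminus\oO$, respectively. Then
\begin{equation}\label{eq:count}
N(p)=1+2m(p)+2m_\partial(p)\qquad\text{for almost every }p.
\end{equation}
By the area formula, $\int m\,dp=\int_\Omega(\det D^2u)^-$. We set $\cB(u):=\int m_\partial\,dp$.

If $\pO$ is smooth, then $G(y+t\nu)=\nabla u(y)+t\nu$, and
\begin{equation}\label{eq:B}
\cB(u)=\int_{\pO}\int_0^\infty\bigl(\det(D^2_\tau u+t\,\II)\bigr)^-\,dt\,dy.
\end{equation}
Thus $\cB(u)=0$ if $D_\tau^2u\ge0$ on $\pO$. For a planar domain with curvature $\kappa>0$, the formula reads $\cB(u)=\int_{\pO}(u_{\tau\tau}^-)^2/(2\kappa)$. On a polytope, the Jacobian of $G$ over a face is the Hessian determinant of $u$ within that face, so $\cB(u)=0$ if $u$ is convex on every proper face.

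\subsection{From most slopes to every point}
If the negative terms in \eqref{eq:count} have small integral, then most tilted functions $u_p$ have a single KKT point. The next result turns this into a pointwise bound.

\begin{proposition}[Distance to the convex envelope]\label{prop:selection}
Let $\varepsilon,M>0$ and $x\in\Omega$. Assume the following.
\begin{enumerate}
\item[(i)] The ball $\overline B_M$ is covered by open balls $B(p,\varepsilon)$ for which $\{e(p,\cdot)\le2nd\varepsilon\}$ contains only one KKT point of $u_p$.
\item[(ii)] There is $q_0\in B_M$ such that $(q-q_0)\cdot(x'-x)>0$ whenever $|q|=M$ and $e(q,x')\le2nd\varepsilon$.
\end{enumerate}
Then $u(x)-\Gamma(x)\le2nd\varepsilon$. For fixed $x$ and $\varepsilon$, condition \textup{(ii)} holds for all large $M$.
\end{proposition}

\begin{proof}
Let $p$ be one of the centers in (i). We first show that $K=\{e(p,\cdot)\le s\}$ is contractible for $0\le s\le2nd\varepsilon$. Take $L>\operatorname{Lip}(\nabla u)$ and set $\Phi(z)=\pi(z-\nabla u_p(z)/L)$. The projection inequality gives
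\[
u_p\bigl(z+t(\Phi(z)-z)\bigr)\le u_p(z)-\tfrac12tL|\Phi(z)-z|^2,\qquad0\le t\le1.
\]
The fixed points of $\Phi$ are the KKT points, so the only one in $K$ is the minimizer. By compactness, $\Phi$ lowers $u_p$ by a definite amount on each set $\{s'\le e(p,\cdot)\le s\}$ with $s'>0$. The iterates of $\Phi$ thus converge uniformly on $K$ to the minimizer. Following the segments between successive iterates contracts $K$.

Triangulate $\overline B_M$ so finely that each simplex lies in one of the balls in (i). We construct a continuous map $\Xi:\overline B_M\to\oO$ with $e(q,\Xi(q))\le2kd\varepsilon$ on the $k$-skeleton. At a vertex $q$, let $\Xi(q)$ minimize $u_q$. Suppose $\Xi$ is defined on the boundary of a $k$-simplex contained in $B(p,\varepsilon)$. Its values there lie in the contractible set $\{e(p,\cdot)\le(2k-1)d\varepsilon\}$. Extend it over the simplex with values in that set. The extension satisfies $e(q,\Xi(q))\le2kd\varepsilon$.

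By (ii), the linear homotopy from $\Xi(q)-x$ to $q-q_0$ has no zero on $|q|=M$. Hence $\Xi(q)=x$ for some $q$, and $u(x)-\Gamma(x)\le e(q,x)\le2nd\varepsilon$.

Finally, let $|q|=M$ and $e(q,x')\le2nd\varepsilon$. Comparing $x'$ with $x+\rho(x)q/M$ gives $q\cdot(x'-x)\ge M\rho(x)-\operatorname{osc}u-2nd\varepsilon$. This proves (ii), with $q_0=0$, for large $M$.
\end{proof}

\begin{theorem}[Two-sided Alexandrov estimate]\label{thm:general}
Let $0\le f\in L^1(\Omega)$, and let $u^*\in C(\oO)$ be convex with $\mu_{u^*}=f\,dx$. Every $u\in C^{1,1}(\oO)$ satisfies
\[
\|u-u^*\|_{L^\infty(\Omega)}\le\|u-u^*\|_{L^\infty(\pO)}+(2n+3)\,d_n\bigl(\cE(u)^n+\cB(u)\bigr)^{1/n}.
\]
\end{theorem}

\begin{proof}
Let $\eta=(\cE(u)^n+\cB(u))^{1/n}$, which we may assume finite. By \eqref{eq:E} and \eqref{eq:count}, the set $\{N\ne1\}$ has measure at most $\eta^n$. It contains no ball of radius $\varepsilon>\omega_n^{-1/n}\eta$. Proposition~\ref{prop:selection} then gives
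\[
0\le u-\Gamma\le2nd_n\eta\quad\text{in }\Omega.
\]
One KKT point of $u_p$ is a global minimizer, so
\[
\int_{\Omega\setminus\cC}|\det D^2u|\le\int(N-1)\,dp\le2\eta^n.
\]
The density $g$ in \eqref{eq:muGamma} therefore satisfies $\|g^{1/n}-f^{1/n}\|_{L^n}\le3\eta$. On a convex set $O\Subset\Omega$, Lemma~\ref{lem:comparison} yields
\begin{align*}
u-u^*&\le2nd_n\eta+\Gamma-u^*\le\sup_{\partial O}(u-u^*)+(2n+3)d_n\eta,\\
u^*-u&\le u^*-\Gamma\le\sup_{\partial O}(u^*-u)+(2n+3)d_n\eta.
\end{align*}
Let $O$ exhaust $\Omega$.
\end{proof}

\section{Removing the boundary term}\label{sec:boundary}

From now on we assume \eqref{S}. By density in $C^2$, it is enough to prove the estimates for smooth $u\in\cA$.

Let $\varphi_p=u_p|_{\pO}$, which does not depend on $u\in\cA$. For $y\in\pO$ and $s\in\R$, set
\[
P(y,s):=\nabla u^*(y)+s\nu(y),\qquad H(y,s):=D^2_\tau u^*(y)+s\,\II(y).
\]
The point $y$ is critical for $\varphi_p$ exactly when $p=P(y,s)$ for some $s$. The Hessian of $\varphi_p$ there is $H(y,s)$, and $\det H$ is the Jacobian of $P$. Such a point is a KKT point of $u_p$ exactly when
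\[
s\ge\beta(y):=\partial_\nu(u-u^*)(y).
\]
Thus $m_\partial(p)$ counts the pairs $(y,s)\in P^{-1}(p)$ with $s>\beta(y)$ and $\det H(y,s)<0$.

\subsection{Large slopes and homogeneous data}
For large $|p|$, the function $\varphi_p/|p|$ is a small $C^2$ perturbation of a height function. There is therefore $M_0$ such that, for $|p|>M_0$, the only critical points of $\varphi_p$ are a nondegenerate minimum $y_-(p)$ and a nondegenerate maximum $y_+(p)$. If $\varphi=0$, we can take $M_0=0$.

\begin{lemma}[Large slopes]\label{lem:large}
For almost every $p$ with $|p|>M_0$, one of the following holds:
\begin{enumerate}
\item[(a)] $N(p)=1+2m(p)$;
\item[(b)] $N(p)=3+2m(p)$, and the KKT points include $y_+(p)$ and an interior global maximizer of $u_p$.
\end{enumerate}
In both cases, at most $2m(p)$ interior critical points of $u_p$ are neither global minimizers nor global maximizers.
\end{lemma}

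\begin{proof}
Only $y_+$ can contribute to $m_\partial$. If it does, then $u_p$ increases into $\Omega$ from its largest boundary value, so its maximum is attained in the interior. Now apply \eqref{eq:count}.
\end{proof}

\begin{theorem}[Homogeneous data]\label{thm:zero}
Assume \eqref{S} and $\varphi=0$. There is a constant $C_n$, depending only on $n$, such that every $u\in\cA$ satisfies
\begin{align*}
\|u-u^*\|_{L^\infty}&\le C_n\,d\,\cE(u)&&\text{if $n$ is odd},\\
\min_\pm\|u\pm u^*\|_{L^\infty}&\le C_n\,d\,\cE(u)&&\text{if $n$ is even}.
\end{align*}
\end{theorem}

\begin{proof}
Here $D^2_\tau u=(\partial_\nu u)\,\II$. For odd $n$, \eqref{eq:B} gives $\cB(u)=0$ and Theorem~\ref{thm:general} applies. Let $n$ be even. After a change of sign, $a:=-\min u\ge b:=\max u$.

For $0<|p|<b/d$, both extrema of $u_p$ are interior. If also $m(p)=0$, case (b) of Lemma~\ref{lem:large} holds, so $y_+$ is a KKT point and $y_-$ is not. This implies
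\[
\partial_\nu u(y_+(p))<0<\partial_\nu u(y_-(p)).
\]
Since $y_\pm(-p)=y_\mp(p)$, we conclude that $m(p)+m(-p)\ge1$ for almost every such $p$. Integration gives $b\le2d_n\cE(u)$.

Next, $e(p,y_+(p))\ge a$, and the same bound holds at a maximizer of $u_p$. For almost every $p$ with $m(p)=0$, the minimizer is thus the only KKT point with $e(p,\cdot)<a$. Let $\varepsilon>\omega_n^{-1/n}\cE(u)$. If $2nd\varepsilon<a$, Proposition~\ref{prop:selection} gives $u-\Gamma\le2nd\varepsilon$. Otherwise $u-\Gamma\le a+b\le4nd\varepsilon$. Hence $u-\Gamma\le4nd_n\cE(u)$.

Let $\Gamma'\ge-b$ be the convex envelope of $-u$, with contact set $\cC'$. Then $\mu_{\Gamma+\Gamma'}\ge\mathbf 1_{\cC\cup\cC'}\det D^2u\,dx$. By Lemma~\ref{lem:large}, the integral of $|\det D^2u|$ outside $\cC\cup\cC'$ is at most $2\cE(u)^n$. Lemma~\ref{lem:comparison} gives $\Gamma+\Gamma'\le u^*+3d_n\cE(u)$. Altogether $u\le u^*+(4n+5)d_n\cE(u)$, and \eqref{eq:barriers} supplies the lower bound.
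\end{proof}

\subsection{A uniform neighborhood of the convex solution}
The hypothesis of the next theorem involves no derivatives, so it allows trial functions with large indefinite Hessians.

\begin{theorem}[Local error estimate]\label{thm:local}
Assume \eqref{S}, with any $n\ge2$. There are $\delta_0,C>0$, depending only on $\Omega,f,\varphi$, such that
\[
u\in\cA,\quad\|u-u^*\|_{L^\infty}\le\delta_0\quad\Longrightarrow\quad\|u-u^*\|_{L^\infty}\le C\,\cE(u).
\]
\end{theorem}

\begin{proof}
Write $\delta=\|u-u^*\|_{L^\infty}$ and $\cE=\cE(u)$. We may assume that $\cE$ is small.

\emph{The normal derivative.} Choose $\eta,r_0>0$ with the following properties for $|s|\le2\eta$. The map $P$ is injective, $H\ge cI$ with $c>0$, and $y$ is the only critical point of $\varphi_{P(y,s)}$ in $B(y,r_0)$. For $p=P(y,s)$, uniform convexity gives
\[
u_p^*(x)-u_p^*(y)\ge c|x-y|^2-|s||x-y|.
\]
After decreasing $\eta$ and $\delta_0$, we thus have $\{u_p\le u_p(y)+\delta\}\subset B(y,r_0)$.

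Suppose that $\beta(y)<-2\eta<s<-\eta$. Then $y$ is a strict local minimum of $u_p$ on $\oO$. On the inner normal at $y$ there is a point $x_1$ with $u_p^*(x_1)\le u_p^*(y)-c\eta^2$. If $\delta_0<c\eta^2$, then $u_p(x_1)<u_p(y)$, while $u_p\le u_p(y)+\delta$ on the segment $[y,x_1]$. Two components of the sublevel sets of $u_p$ therefore merge at a level at most $u_p(y)+\delta$.

For almost every $p$, both $u_p$ and $\varphi_p$ are Morse functions and $\nabla u_p\ne0$ on $\pO$. The sublevel sets then change, up to homotopy, only by attaching one cell at each KKT point. Its dimension is the index of $u_p$ at an interior point and that of $\varphi_p$ at a boundary point~\cite{Laudenbach}. The merger requires a KKT point of index one in $B(y,r_0)$. It must be interior, so $m(p)\ge1$. Integrating over $y$ and $s$ gives
\[
|\{y\in\pO:\beta(y)<-2\eta\}|\le C\cE^n.
\]
Only these $y$ contribute to $m_\partial$, because $H>0$ for $s\ge-2\eta$. Hence, for every $M$,
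\begin{equation}\label{eq:bounded}
\int_{B_{M+1}}(N-1)\,dp\le C_M\cE^n.
\end{equation}

\emph{The interior.} Choose $C_0$ with $u^\circ-u^*\le C_0\rho$, and fix $M>\max(M_0,2\|\nabla u^*\|_\infty,8C_0)$. By \eqref{eq:bounded}, condition (i) of Proposition~\ref{prop:selection} holds for every $\varepsilon\in(C\cE,1)$. Set
\[
w=\frac{4\delta+4nd\varepsilon}{M},\qquad O=\{x\in\Omega:\rho(x)>w\}.
\]
For $x\in O$ and $|q|\ge M$, moving from $x$ a distance $\rho(x)$ in the direction $q$ lowers $u_q^*$ by at least
\begin{equation}\label{eq:drop}
\tfrac12M\rho(x)>2\delta+2nd\varepsilon.
\end{equation}
Moving in the direction $-q$ raises it by at least the same amount, so $x$ does not maximize $u_q$. Lemma~\ref{lem:large} and \eqref{eq:bounded} now give
\begin{equation}\label{eq:massO}
\int_{O\setminus\cC}|\det D^2u|\le C\cE^n.
\end{equation}
Condition (ii) holds with $q_0=\nabla u^*(x)$. Indeed, if $(q-q_0)\cdot(x'-x)\le0$, then convexity gives $u_q^*(x')\ge u_q^*(x)$, and \eqref{eq:drop} gives $e(q,x')>2nd\varepsilon$. Thus $u-\Gamma\le2nd\varepsilon$ in $O$.

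Outside $O$, \eqref{eq:barriers} gives $\Gamma\le u\le u^*+C_0w+d_n\cE$. By \eqref{eq:massO} and Lemma~\ref{lem:comparison}, $\Gamma\le u^*+C_0w+C\cE$ in $O$. Combining these bounds with the lower barrier, we obtain $\delta\le\delta/2+C\varepsilon+C\cE$. Let $\varepsilon\downarrow C\cE$.
\end{proof}

\section{The planar problem}\label{sec:plane}

\begin{theorem}[Global error estimate]\label{thm:plane}
Assume \eqref{S} and $n=2$. There are constants $C,C'$, depending only on $\Omega,f,\varphi$, such that every $u\in\cA$ satisfies
\[
\min\bigl\{\|u-u^*\|_{L^\infty},\|u-u^\circ\|_{L^\infty}\bigr\}\le C\,\cE(u)\le C'\sqrt{J(u)}.
\]
\end{theorem}

In view of Theorem~\ref{thm:local}, the main task is compactness. We find one region in which a minimizing sequence has a convex limit, and then show that this region has no boundary inside $\Omega$.

Throughout this section, $u_k\in\cA$ are smooth and $\sum_k\|\cR(u_k)\|_{L^1}<\infty$. They are uniformly bounded by \eqref{eq:barriers}. Passing to a subsequence, we assume that $u_k$ converges weakly-$*$ in $L^\infty$ to some $u$. We also assume that the images of Lebesgue measure under $x\mapsto(x,u_k(x))$ converge weakly to a measure $\sigma$. We write $u_{k,p}=(u_k)_p$.

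\subsection{Caps}
Call $p$ \emph{regular for $k$} if $\varphi_p$ is a Morse function with distinct critical values and
\[
p\notin\nabla u_k\bigl(\pO\cup\{\det D^2u_k\le0\}\bigr).
\]
The condition on $\varphi_p$ holds almost everywhere, by Sard's theorem and because the critical value at $y$ has $p$-gradient $-y$. The set $Z_k$ of irregular slopes therefore has measure at most $\int(\det D^2u_k)^-$. By the Borel--Cantelli lemma, almost every $p$ is regular for all large $k$.

Identify affine functions with $\R^3$ through their coefficients, and let $T_k(x)$ be the affine function tangent to $u_k$ at $x$. Call an affine function $\ell$ \emph{admissible} if
\begin{enumerate}
\item[(a)] its slope is regular for all large $k$, and $0$ is a regular value of each $u_k-\ell$;
\item[(b)] its graph is $\sigma$-null;
\item[(c)] $\int_\Omega(\det D^2u_k)^-\,|T_k(x)-\ell|^{-2}\,dx\to0$.
\end{enumerate}
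Almost every $\ell$ is admissible. For (c), sum over $k$ and use the local integrability of $|\cdot|^{-2}$ in $\R^3$. Call $p$ \emph{generic} if $p\cdot x+c$ is admissible for almost every $c$. Almost every $p$ is generic.

Let $p$ be regular for $k$, and let $x\in\Omega$ be a local minimum of $v=u_{k,p}$. Let $U(c)$ be the component of $\{v<c\}$ in $\oO$ containing $x$, and set
\[
c^*=\sup\{c:U(c)\subset\Omega\}.
\]
Equivalently, $c^*$ is the infimum of $\max v$ over paths from $x$ to $\pO$. The \emph{cap} at $x$ is $K=\overline{U(c^*)}$, and its \emph{depth} is $c^*-v(x)$.

\begin{lemma}[Structure of caps]\label{lem:cap}
For $v(x)<c<c^*$, the set $U(c)$ is a smooth disk. The cap $K$ is a component of $\{v\le c^*\}$, and $x$ is its only critical point. It meets $\pO$ in exactly one point $y$, which is a local minimum of $\varphi_p$.
\end{lemma}

\begin{proof}
For a regular value $c<c^*$, the set $\overline{U(c)}$ is a compact connected planar surface on which $v$ is a Morse function without saddles. It is therefore a disk with one critical point. Hence $U(c^*)$ is an increasing union of such disks. Its boundary contains no critical point: a minimum cannot be approached from lower values, and a maximum would be an isolated boundary point. So $K$ meets $\pO$, since otherwise $c^*$ could be increased.

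Near $y\in K\cap\pO$ there are coordinates $(\xi,t)$, with $t\ge0$, in which $v-c^*$ equals $\xi$, $-\xi^2\pm t$ or $\xi^2\pm t$. In the first two cases every local component of $\{v<c^*\}$ meets $\pO$, whereas $U(c^*)\subset\Omega$. The form $\xi^2+t$ takes no negative values. Thus $v-c^*=\xi^2-t$, so $y$ is a local minimum of $\varphi_p$ and $K$ is relatively open in $\{v\le c^*\}$. The point $y$ is unique because the critical values of $\varphi_p$ are distinct.
\end{proof}

We call $y$ the \emph{exit point} of the cap. Local maxima are treated by changing signs.

\begin{lemma}[Existence of deep caps]\label{lem:deep}
We have $\lim_{M\to\infty}\limsup_k|\{|\nabla u_k|>M\}|=0$. Moreover, after passing to a subsequence and possibly changing the signs of $u_k$ and $\varphi$, there are an admissible $\ell$, a number $h>0$, and components $U_k\Subset\Omega$ of $\{u_k<\ell\}$ with $\min_{U_k}(u_k-\ell)\le-h$.
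\end{lemma}

\begin{proof}
The function $\#P^{-1}(p)$ bounds $m_\partial$ independently of $k$. It is locally integrable and equals $2$ for large $|p|$. Since $|Z_k|\to0$, \eqref{eq:count} shows that the integral of $|\det D^2u_k|$ over $I_k=\{\nabla u_k\in Z_k\}$ tends to zero. As $\det D^2u_k\to f>0$ in $L^1$, we get $|I_k|\to0$.

Every $x\in\Omega\setminus I_k$ is a local extremum of $v=u_{k,p}$, where $p=\nabla u_k(x)$. Suppose it is a minimum, with exit point $y$, and write $p=P(y,s)$. For $z\in\oO$,
\begin{equation}\label{eq:tilt}
v(z)-v(y)=u_k(z)-u_k(y)-\nabla u^*(y)\cdot(z-y)+s\,\nu(y)\cdot(y-z),
\end{equation}
and $\nu(y)\cdot(y-z)\ge\rho(z)$. Taking $z=x$ gives $s\le C/\rho(x)$, and $H(y,s)>0$ gives $s\ge-C$. The same argument applies to maxima, so
\begin{equation}\label{eq:gradient}
|\nabla u_k(x)|\le C/\rho(x)\qquad\text{for }x\notin I_k.
\end{equation}
This proves the first assertion.

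Fix a small $\rho_0>0$. Let $E_k$ be the set of $x\notin I_k$ with $\rho(x)>\rho_0$ and $D^2u_k(x)>0$. After a subsequence and a change of sign, $\int_{E_k}\det D^2u_k\ge c>0$. The pair $(y,s)$ determines $x$, as the minimizer of $v$ on the component of $\{v\le v(y)\}$ containing $y$. By the area formula for $\nabla u_k$ and for $P$, the set $\Sigma_k$ of pairs arising from $E_k$ satisfies
\[
\int_{\Sigma_k}H\,dy\,ds=\int_{E_k}\det D^2u_k\ge c.
\]
Since $H$ is uniformly bounded on $\Sigma_k$, this set contains two pairs $(y,s_1)$ and $(y,s_2)$ with $s_2-s_1\ge c'>0$. By \eqref{eq:tilt}, the cap for $s_1$ contains the cap for $s_2$ and has depth at least $3h:=c'\rho_0$.

The affine functions $p\cdot z+c^*$ of these deep caps are bounded, so a subsequence converges to some $\ell_\infty$. Choose an admissible $\ell$ with $\ell_\infty-2h<\ell<\ell_\infty-h$ on $\oO$. Let $U_k$ be the component of $\{u_k<\ell\}$ containing the minimum of the cap.
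\end{proof}

\subsection{Limits of deep caps}
The curves $\partial U_k$ need not be convex, so Theorem~\ref{thm:general} does not apply to them. We count instead the tangent planes through each line in the graph of $\ell$.

\begin{lemma}[Deep caps have convex limits]\label{lem:limit}
Let $\ell$ be admissible. Suppose that, along a subsequence, $U_k\Subset\Omega$ are components of $\{u_k<\ell\}$ with $\min_{U_k}(u_k-\ell)\le-h<0$. Along a further subsequence, there is a nonempty open convex set $S$ with the following properties.
\begin{enumerate}
\item[(i)] The sets $\conv\overline U_k$ converge to $\overline S$, and each compact subset of $S$ lies in $U_k$ for large $k$. Almost everywhere in $S$, $u$ equals the convex solution $w$ of $\det D^2w=f$ with $w=\ell$ on $\partial S$.
\item[(ii)] $u_k\to w$ locally uniformly in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Subtract $\ell$ from all functions, so that $\ell=0$. For large $k$, $U_k$ is a smooth disk by Lemma~\ref{lem:cap}. Let $w_k$ be the largest convex function on $\conv\overline U_k$ lying below $u_k$ on $\overline U_k$, and let $\cC_k\subset U_k$ be its contact set. Then $w_k$ vanishes on the boundary of the hull. As in \eqref{eq:muGamma}, $\mu_{w_k}=\mathbf 1_{\cC_k}\det D^2u_k\,dx$.

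For an affine function $a$ in the unit sphere of $\R^3$, consider the vector field
\[
V=a\nabla u_k-u_k\nabla a\quad\text{on }\overline U_k.
\]
Its interior zeros are the points where $T_k/|T_k|=\pm a$, and at these points $DV=aD^2u_k$. For almost every $a$ they are nondegenerate. Let $i^+$ and $i^-$ count those with positive and negative Hessian determinant. For almost every $a$, the line $\{a=0\}$ also crosses $\partial U_k$ transversally, in $2j$ points.

The field $V$ is normal to $\partial U_k$ and vanishes there only at these crossings, where $DV$ is antisymmetric and nonzero. Indent the boundary by small interior half-circles around the crossings. In the limit, $V$ turns by $2\pi$ along the remaining arcs and by $-\pi$ along each half-circle. Hence
\[
i^+-i^-=1-j.
\]
If $j=0$, we may take $a<0$ on $\overline U_k$. A maximum point of $u_k/a$ is then a zero of $V$ lying in $\cC_k$. The number $\tilde\imath$ of interior zeros outside $\cC_k$ thus satisfies
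\begin{equation}\label{eq:pencil}
\tilde\imath+\max(j-1,0)\le2i^-.
\end{equation}

Since $T_k=(\nabla u_k,\,u_k-x\cdot\nabla u_k)$, the map $T_k/|T_k|$ has Jacobian $\theta_k|\det D^2u_k|$, where
\[
\theta_k=\frac{|u_k|}{|T_k|^3}\le\frac{C}{|T_k|^2}.
\]
Integrate \eqref{eq:pencil} over $a$ and use condition (c). This gives
\[
\int_{U_k\setminus\cC_k}\theta_k|\det D^2u_k|\,dx\to0,\qquad\int\max(j-1,0)\,da\to0.
\]
Condition (b) and Lemma~\ref{lem:deep} give $\lim_{t\to0}\limsup_k|U_k\cap\{\theta_k<t\}|=0$. The first limit therefore implies $|U_k\setminus\cC_k|\to0$.

On lines meeting $\oO$, the measure $da$ is comparable to the invariant measure on lines. By Crofton's formula, the second limit says that
\[
\varepsilon_k:=\operatorname{length}(\partial U_k)-\operatorname{length}(\partial\conv U_k)\to0.
\]
The Jordan curve $\partial U_k$ is obtained from $\partial\conv U_k$ by replacing segments with arcs that have the same endpoints. Each arc is longer than its segment by at most $\varepsilon_k$, so it stays within $C\sqrt{\varepsilon_k}$ of it. Comparing winding numbers, we see that $U_k$ contains every point of the hull farther than $C\sqrt{\varepsilon_k}$ from the boundary of the hull.

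It follows that the density of $\mu_{w_k}$ differs from $f\mathbf 1_{\conv U_k}$ by $o(1)$ in $L^1$. By \eqref{eq:alex}, the hulls contain balls of a fixed radius, and the $w_k$ are equicontinuous. Along a subsequence the hulls converge to a convex body $\overline S$, and $w_k$ converges to the solution $w$ in $S$. Since $u_k=w_k$ on $\cC_k$, we have $u_k\to w$ in measure in $S$. Thus $u=w$ there.

(ii) The inequality $u_k\ge w_k$ gives the lower bound. Fix $x\in S$ and $\varepsilon>0$. By strict convexity there is an admissible $\ell'\le w+\varepsilon$ with $x\in S':=\{w<\ell'\}\Subset S$. Choose $x_k\in\cC_k$ converging to $x$, and let $U_k'$ be the component of $\{u_k<\ell'\}$ containing $x_k$. By the lower bound, these sets stay in a compact subset of $S$.

Part (i) applies to any subsequence of the $U'_k$. On the resulting limit set $w<\ell'$, with equality on its boundary, so that set is $S'$. Hence $u_k<\ell'\le w+\varepsilon$ on a fixed neighborhood of $x$ for all large $k$.
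\end{proof}

\subsection{Propagation of convexity}
Fix the subsequence and the sign given by Lemma~\ref{lem:deep}. Let $\Omega'$ be the set of points of $\Omega$ with a neighborhood in which $u$ is a smooth convex solution of $\det D^2u=f$ and is the uniform limit of some subsequence of $u_k$. This set is open, and it is nonempty by Lemmas~\ref{lem:deep} and~\ref{lem:limit}.

\begin{lemma}[Sections reach the boundary]\label{lem:section}
Let $x\in\Omega'$ have generic slope $p=\nabla u(x)$. There are a critical point $y$ of $\varphi_p$ and an open convex set $S\subset\Omega'$ with $x\in S$ and $y\in\partial S$. On $S$, the function $u_p$ is convex and has constant boundary values $\varphi_p(y)$. With $h=\varphi_p(y)-u_p(x)>0$,
\[
|S|\le Ch,\qquad h^2\le C\dist(x,\partial S),\qquad|p|\le C/\rho(x).
\]
\end{lemma}

\begin{proof}
Along a subsequence converging uniformly near $x$, the functions $u_{k,p}$ have local minima $x_k\to x$. The bound on $p$ follows from \eqref{eq:gradient}. Since $\varphi_p$ has finitely many critical points, we may assume that the caps at $x_k$ share one exit point $y$. Their level is $c^*=\varphi_p(y)>u_p(x)$.

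Apply Lemma~\ref{lem:limit} at admissible levels $c_i\uparrow c^*$, along a diagonal subsequence. This gives increasing convex sets $S_i\subset\Omega'$ containing $x$. Let $S$ be their union. Estimates \eqref{eq:alex} and \eqref{eq:area} on $S_i$ give the boundary values and the other two inequalities. It remains to show that $y\in\overline S$.

We tilt the plane about the tangent line at $y$. Let $\nu=\nu(y)$ and fix a small $t>0$. Take a generic $p'=p+t\nu+\xi$, where $\xi$ can be chosen arbitrarily small. For large $k$, the function $u_{k,p'}$ has a local minimum $x_k'$ in a small fixed ball about $x$ on which $u_{k,p}<c_1$. By the path characterization, the level of its cap is $c^*+O(t)$.

The critical values of $\varphi_p$ are distinct. For small $t$, the exit point $y'$ of this cap must then be the local minimum of $\varphi_{p'}$ near $y$. Thus $\varphi_{p'}(y')\le\varphi_{p'}(y)$. Also $y'\to y$ as $\xi\to0$, because $y$ is critical for $\varphi_{p+t\nu}$. On the new cap we therefore have
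\[
u_{k,p}(z)\le c^*-t\,\nu\cdot(y-z)+d|\xi|.
\]
Given a small $\delta>0$, choose $\xi$ with $d|\xi|\le t\delta/2$ and $\nu\cdot(y-y')<\delta$. Follow a path in the new cap from $x_k'$ to $y'$, and stop when $\nu\cdot(y-z)$ first equals $\delta$. Along this path $u_{k,p}\le c^*-t\delta/2$. Hence $\overline S_i$ contains a point with $\nu\cdot(y-z)=\delta$ once $c_i>c^*-t\delta/2$. Letting $\delta\to0$ and using the strict convexity of $\Omega$, we get $y\in\overline S$.
\end{proof}

\begin{proposition}[Compactness]\label{prop:compact}
With the subsequence and sign fixed above, $u_k\to u^*$ uniformly on $\oO$.
\end{proposition}

\begin{proof}
We first show that $\Omega'=\Omega$. Otherwise there are $x_j\in\Omega'$ converging to a point $x\in\Omega\setminus\Omega'$. Since $\nabla u$ is a local diffeomorphism on $\Omega'$, we may take their slopes $p_j$ generic. Let $S_j,y_j,h_j$ be given by Lemma~\ref{lem:section}. As $x\notin S_j$, we have $h_j\to0$. Along a subsequence, $p_j\to p$ and $y_j\to y$. Let $\zeta_j\to\zeta$ be unit vectors orthogonal to $y_j-x_j$. The area bound, applied to triangles with base $[x_j,y_j]$, gives
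\[
|\zeta_j\cdot(z-x_j)|\le C_1h_j\qquad\text{for }z\in S_j.
\]

Fix $|t|\le1/(8C_1)$ and choose generic slopes $p_j'=p_j+t\zeta_j+o(h_j)$. Put
\[
v=u_{p_j}-u_{p_j}(x_j),\qquad v'=u_{p_j'}-u_{p_j'}(x_j).
\]
For large $j$, $|v-v'|\le h_j/7$ on $S_j$. Here $v\ge0$ has boundary values $h_j$. So $v'$ has a minimum at some $x_j'\in S_j$, with $v'(x_j')\ge-h_j/7$. Apply Lemma~\ref{lem:section} at $x_j'$ to obtain $S_j'$ and $y_j'$, and let $c'$ be the boundary value of $v'$ on $S_j'$. The convex set $\{z\in S_j:v'(z)<c'\}$ contains $x_j'$ and avoids $\partial S_j'$. It therefore equals $S_j\cap S_j'$.

If $c'<6h_j/7$, then $S_j'\Subset S_j$, which contradicts $y_j'\in\pO$. If $c'>8h_j/7$, then $S_j\subset S_j'$, and $v'$ has a limit below $c'$ at $y_j\in\partial S_j'$. This is also impossible, so
\[
\tfrac67h_j\le c'\le\tfrac87h_j.
\]
The upper bound gives $|S_j'|\to0$. The lower bound shows that $S_j'$ contains the half of $[x_j,y_j]$ next to $x_j$, where $v'\le h_j/2+h_j/7$.

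By convexity, any limit point $y'$ of $y_j'$ lies on the line through $x$ and $y$. It is a critical point of $\varphi_{p+t\zeta}$, that is,
\[
(p+t\zeta)\cdot\tau(y')=\partial_\tau\varphi(y').
\]
The line passes through the interior point $x$, so it meets $\pO$ transversally at two points. At both, $\zeta\cdot\tau\ne0$. The last equation can thus hold for at most two values of $t$, whereas $t$ was arbitrary in an interval. This contradiction proves $\Omega'=\Omega$.

Hence $u$ is a convex solution in $\Omega$. By \eqref{eq:barriers} it has boundary values $\varphi$, so $u=u^*$. The argument applies to every subsequence of $u_k$. Thus, near any given point of $\Omega$, every subsequence has a further subsequence converging uniformly to $u^*$. This gives locally uniform convergence, and \eqref{eq:barriers} makes it uniform on $\oO$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
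If $\cE(u_k)\to0$, then $\|\cR(u_k)\|_{L^1}\to0$ by the Cauchy--Schwarz inequality. Undoing the possible change of sign in Proposition~\ref{prop:compact}, we find a subsequence converging uniformly to $u^*$ or to $u^\circ$. Let $\delta_0$ be valid in Theorem~\ref{thm:local} for both $\varphi$ and $-\varphi$. There is then $\cE_0>0$ such that every smooth $v\in\cA$ with $\cE(v)\le\cE_0$ lies within $\delta_0$ of $u^*$ or $u^\circ$. For such $v$, apply Theorem~\ref{thm:local} to $v$ or $-v$. If $\cE(v)>\cE_0$, the estimate follows from \eqref{eq:barriers}. The bound by $\sqrt J$ is \eqref{eq:E}.
\end{proof}

The exponent is optimal, as the functions $u^*+tv$ show. By density, the theorem extends to all $H^2$ functions with trace $\varphi$. One linear inequality is enough to select the convex solution. Indeed, if $\tilde\varphi$ is the harmonic extension of $\varphi$ and $x_0\in\Omega$, then $u^*(x_0)<\tilde\varphi(x_0)<u^\circ(x_0)$. So $\|u-u^*\|_{L^\infty}\le C\sqrt{J(u)}$ for all $u\in\cA$ with $u(x_0)\le\tilde\varphi(x_0)$.

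\begin{example}[The restrictions on $n$ and $f$]
For $n\ge3$, the function $\frac12|x|^2-x_1^2-x_2^2$ has Hessian determinant one and is neither convex nor concave. Theorem~\ref{thm:plane} and Corollary~\ref{cor:critical} therefore fail in these dimensions for general boundary data. In the plane, $x_1^3(1+x_2^2)$ is neither convex nor concave on the disk of radius $1/2$. Its Hessian determinant $12x_1^4(1-2x_2^2)$ is positive almost everywhere there. Positivity of $f$ almost everywhere is thus not enough. A similar example appears in~\cite{LMP}.
\end{example}

\section{Boundary penalties}\label{sec:penalty}

\begin{proposition}[Ruled limits of penalized minimizing sequences]\label{prop:penalty}
Assume \eqref{S} and $n=2$. Let $w\in C(\oO)$ equal $\varphi$ on $\pO$ and be affine on every horizontal chord. There are $u_k\in C^\infty(\oO)$ with $J(u_k)\to0$ and $u_k\to w$ uniformly on $\oO$.
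\end{proposition}

\begin{proof}
A partition of unity in $x_2$ approximates $w$ uniformly by smooth functions $\alpha(x_2)x_1+\gamma(x_2)$. It suffices to treat $w$ of this form. Choose a smooth $F$ with $F_{11}=f+\alpha'(x_2)^2$.

For $L>4$, let $a$ be a smooth $L$-periodic function with $a=0$ on $[1,2]$ and $a=1$ on $[3,L]$, whose restriction to $[0,3]$ does not depend on $L$. Let $b$ be smooth and $L$-periodic, with $b''=1$ outside $[1,2]+L\mathbb Z$. Then $ab''=a$. For
\[
u_h=w+h\bigl(a(x_2/h)F(x)+b(x_2/h)\bigr),
\]
a direct computation gives
\[
\det D^2u_h=(f+\alpha'^2)(a+aa''F)-(\alpha'+a'F_1)^2+O(h).
\]
This equals $f+O(h)$ when $x_2/h\in[3,L]+L\mathbb Z$. Elsewhere the leading term is bounded independently of $L$. Hence $\limsup_{h\to0}J(u_h)\le C/L$, while $u_h\to w$ uniformly. A diagonal sequence with $L\to\infty$ completes the proof.
\end{proof}

The limit $w$ is neither $u^*$ nor $u^\circ$, although both the residual and the uniform boundary error tend to zero. Theorem~\ref{thm:general} identifies the missing information. If $\int_{\pO}(u_{\tau\tau}^-)^2$ is added to the loss together with an $L^\infty$ boundary penalty, every minimizing sequence converges uniformly to $u^*$.

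\section{Conclusion}

For smooth data with $f>0$ on a smooth uniformly convex planar domain, the unconstrained residual functional controls the error once the boundary values are imposed exactly. Its minimizing sequences accumulate only at the convex and concave solutions, with an error linear in the residual. Its other $C^2$ critical points lie at or above an explicit loss level. In higher dimensions further solution branches can exist. The convex solution still has a uniform neighborhood in which the residual controls the error, and for homogeneous data the control is global, up to sign in even dimensions.

These results concern the exact functional. The error estimates apply to every trial family contained in $\cA$, however its parameters are found, but they do not account for sampling error. The classification of critical points uses all admissible variations and does not cover critical points of a finite parameterization. Finally, the constant in Theorem~\ref{thm:plane} comes from compactness and is not explicit, unlike those in Theorems~\ref{thm:general} and~\ref{thm:zero}.

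\end{document}
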